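\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clos}{\operatorname{CLOS}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Phic}{\Phi^{\mathrm{con}}}

\title{Noise floors are quantized for improving agents: characterizing improper learning under label noise}
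\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents can genuinely improve, classes of infinite VC-dimension become learnable: \citet{sharma2025} show that on a coverable domain it is enough to memorize the positive examples. We ask how much of this survives when each label is flipped with probability $\nu$. For minimally consistent classes we determine the \emph{noise floor}, the least worst-case loss attainable as the sample grows, and find that it can take only a discrete set of values. If agents move freely within finitely many cells, the floor is exactly
\[
\min\Big\{\frac{k\nu(1-\nu)}{1+(k-2)\nu},\ \sqrt{\nu(1-\nu)}\Big\},
\]
where $k\in\{1,2,\dots,\infty\}$ is an invariant of the class that we call its \emph{Radon rank}. Every $k$ occurs. The first term is the exact floor for conservative learners, even if agents can also move between cells. The Bayes error $\nu$ is approachable if and only if the class has a finite Radon number, and the floor has order $\sqrt\nu$ if and only if its Helly number is infinite. In particular, with Euclidean ball improvements, convex and monotone concepts on the cube can be learned to the Bayes error under every distribution. For arbitrary concepts in dimension $d$ the floor is $\Theta(\min\{1,\sqrt{\tau_d\nu}\})$, where $\tau_d$ is the kissing number.
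\end{abstract}

\section{Introduction}

Imagine a lender who publishes a few model financial profiles and promises a loan to anyone who matches one. Applicants can really change their finances, so each profile attracts everybody who is able to reach it. With accurate records the profiles are easy to choose: copy them from past borrowers who were creditworthy. Now let one record in a hundred be wrong. If a wrong record is copied, a whole crowd of applicants will reproduce it.

This is a problem of \emph{learning with improvements} \citep{attias2025}, and the lender's method is the memorization rule of \citet{sharma2025}. They prove that it learns every concept class when the data can be covered by finitely many balls within which agents move freely. Separately, they prove that linear separators under log-concave distributions can be learned to exactly the Bayes error from noisy labels. The first result needs clean labels and no structure, and the second tolerates noise by using a great deal of structure. We ask what lies between them: \emph{how well can a class of infinite VC-dimension be learned with improvements from noisy labels?}

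In standard PAC-learning, random classification noise increases the sample size but does not change what is learnable \citep{angluin1988}. With improving agents, it can leave an excess loss that no amount of data removes. The learner has to name a point that is truly positive, and a fresh example carries only one noisy label. To do better, the learner must combine many doubtful examples into a new point that is safer than any of them. For convex sets, a point deep inside the cloud of positive examples is such a point. For arbitrary sets there is none. We show that the intermediate possibilities form a ladder indexed by a single integer.

\subsection{Contributions}

Write
\[
\rho_k(\nu)=\frac{k\nu(1-\nu)}{1+(k-2)\nu}\quad(k=1,2,\dots),\qquad \rho_\infty(\nu)=1-\nu .
\]
This sequence increases in $k$. It begins with the Bayes error $\rho_1=\nu$ and with $\rho_2=2\nu(1-\nu)$, which is also the nearest-neighbor bound of \citet{cover1967}.

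\begin{itemize}
\item \textbf{An exact formula for the noise floor.} In Section~\ref{sec:char} we define the Radon rank $k$ of a class. For minimally consistent classes, conservative learners have floor exactly $\rho_k(\nu)$. Unrestricted learners have floor exactly $\min\{\rho_k(\nu),\sqrt{\nu(1-\nu)}\}$ when agents stay within their cells. In that case being conservative is optimal if and only if $\nu\le 1/((k-1)^2+1)$.

\item \textbf{Noise-tolerant learning with infinite VC-dimension.} In Section~\ref{sec:upper} we attain loss $\rho_k(\nu)+\eps$ from $\tilde O_{\cH}(N/\eps^2)$ examples, where $N$ is the number of cells. The exponent of $\eps$ cannot be improved in general. The main tool is a separation lemma that replaces uniform convergence.

\item \textbf{Memorization under noise.} In Section~\ref{sec:mem} we analyze a thresholded memorization rule and prove the matching lower bounds. At every noise rate, one of our two algorithms is optimal for agents who stay within their cells.

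\item \textbf{Euclidean ball improvement sets.} In Section~\ref{sec:ball} we determine the floor for arbitrary concepts up to an absolute constant. A noise rate exponentially small in the dimension already forces constant loss.
\end{itemize}

\subsection{Related work}

The closest work is that of \citet{sharma2025} described above. Their result for linear separators allows Massart noise, whereas we treat random classification noise of known rate, for general classes and distributions. We know of no earlier treatment of label noise for classes of infinite VC-dimension in this model. Our proofs borrow ideas from abstract convexity \citep{levi1951,jamison1981,holmsen2021} and communication complexity \citep{yannakakis1991}, and use a theorem of \citet{frankl2003}. Appendix~\ref{a:related} gives details.

\section{Model}\label{sec:model}

We identify a classifier with the set of points it accepts, so a concept class is a family $\cH\subseteq2^{\cX}$. An agent $x$ can move to any point of its improvement set $\Delta(x)$. Given a published classifier $h$, the reaction set $\Delta_h(x)$ is $\Delta(x)\cap h$ if $x\notin h$ and this intersection is nonempty, and is $\{x\}$ otherwise. For a target $f^*\in\cH$, the loss of \citet{attias2025} is
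\[
\Loss(x;h,f^*)=\max_{x'\in\Delta_h(x)}\one[h(x')\ne f^*(x')].
\]
The learner knows $\cH$, $\Delta$ and a noise rate $\nu\in(0,\frac12)$. It receives $m$ independent examples $(x_i,y_i)$, where $x_i\sim\cD$ and $y_i$ is $f^*(x_i)$ flipped with probability $\nu$. It may be randomized and improper. The noisy loss of \citet{sharma2025} is the largest probability, over $x'\in\Delta_h(x)$, that a fresh noisy label at $x'$ differs from $h(x')$. Its average over agents is
\[
\Loss^\nu_{\cD}(h,f^*)=\nu+(1-2\nu)\,\bE_{x\sim\cD}\Loss(x;h,f^*).
\]
We make the customary assumption that the sets and choices in our algorithms are measurable. All our lower bounds use finitely supported distributions.

\begin{definition}[Noise floor]
The \emph{noise floor} $\Phi(\nu)$ of $(\cH,\Delta)$ is the infimum, over all sample sizes and all learners, of $\sup_{f^*\in\cH,\,\cD}\bE\,\Loss^\nu_{\cD}(h,f^*)$. The \emph{conservative floor} $\Phic(\nu)$ is the limit as $\delta\to0$ of the same infimum over learners that satisfy $\Pr[h\subseteq f^*]\ge1-\delta$ for all $f^*$ and $\cD$.
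\end{definition}

The \emph{closure} $\clos(A)$ of $A\subseteq\cX$ is the intersection of all concepts containing $A$, or $\cX$ if there are none. Sets of this form are called \emph{closed}. A class is \emph{minimally consistent} if every nonempty finite realizable sample has a least consistent concept \citep{natarajan1991,sharma2025}. In such a class, $\clos(A)\in\cH$ whenever $A$ is nonempty, finite and contained in a concept. Classes closed under arbitrary intersections are minimally consistent.

We use the following distribution-free form of coverability.

\begin{definition}[Cells]
We say that $\Delta$ \emph{has $N$ cells} for $\cH$ if $\cX$ has a partition $C_1,\dots,C_N$ such that $\clos(C_j)\subseteq\Delta(x)$ for all $j$ and all $x\in C_j$. If moreover $\Delta(x)=C_j$ for all such $j$ and $x$, then $\Delta$ is \emph{blockwise}.
\end{definition}

The function $\Delta\equiv\cX$ is blockwise for every class. Euclidean balls of radius $r$ on $[0,1]^d$ have finitely many cells for every class that contains the axis-parallel boxes: take a grid whose cubes have diameter at most $r$.

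One calculation will recur. A point that is positive with probability $q$ receives label $1$ with probability $p=\nu+(1-2\nu)q$. Given label $1$, it is negative with probability $\phi=\nu(1-q)/p$. Direct substitution gives
\begin{equation}\label{eq:bayes}
\nu+(1-2\nu)\phi=\frac{\nu(1-\nu)}{p},\qquad\qquad \phi\ge\frac1k\iff p\le\rho_k(\nu).
\end{equation}

\section{Characterizing the noise floor}\label{sec:char}

\subsection{Radon rank}

\begin{definition}
Let $k\ge2$. A finite set $S\subseteq\cX$ is \emph{$k$-independent} if for all $A_1,\dots,A_k\subseteq S$,
\[
A_1\cap\dots\cap A_k=\emptyset\quad\Longrightarrow\quad\clos(A_1)\cap\dots\cap\clos(A_k)=\emptyset .
\]
The \emph{Radon rank} of $\cH$ is the supremum of those $k$ for which there are arbitrarily large $k$-independent sets. It is $1$ if there is no such $k$.
\end{definition}

Subsets of $k$-independent sets are $k$-independent, and $(k+1)$-independence implies $k$-independence. Rank $1$ means that every large enough set has two disjoint subsets whose closures meet. This is the definition of a finite \emph{Radon number}.

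The \emph{Helly number} is the least $b$ such that every finite family of closed sets with empty intersection has at most $b$ members with empty intersection. The argument of \citet{levi1951} extends to all ranks.

\begin{lemma}\label{lem:helly}
If no $(k+1)$-independent set has $t$ points, then the Helly number is less than $t$. The rank is finite if and only if the Helly number is finite.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_b$ be a minimal family of closed sets with empty intersection, and pick $x_i\in\bigcap_{j\ne i}g_j$. Then $x_i\notin g_i$, so these points are distinct. Let $A_1,\dots,A_{k+1}\subseteq\{x_1,\dots,x_b\}$ have empty intersection. For each $i$ some $A_c$ omits $x_i$, and then $\clos(A_c)\subseteq g_i$. So the closures have empty intersection, the points are $(k+1)$-independent, and $b<t$.

Conversely, if the rank is infinite then for every $b\ge2$ there is a $b$-independent set $S$ of size $b$. The $b$ sets $\clos(S\setminus\{x\})$ have no common point, but any $b-1$ of them do.
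\end{proof}

The following classes are minimally consistent and have infinite VC-dimension. Together they realize every rank.

\begin{example}[Rank $1$]\label{ex:one}
Let $\cX=[0,1]^d$ with $d\ge2$. The compact convex sets, including $\emptyset$, have rank $1$ by Radon's theorem.

So do the sets $U\cap B$, where $U$ is a compact upward-closed set and $B$ is a compact box. This class contains the monotone concepts $U$. Given $2d+2$ points, let $A$ consist of at most $d$ of them attaining all coordinate maxima. Choose $A'$ in the same way from the rest, and let $a,a'$ be two further points. The coordinatewise maximum of $a$ and $a'$ lies in the closures of both $A\cup\{a\}$ and $A'\cup\{a'\}$.
\end{example}

\begin{example}[Rank $k$]\label{ex:k}
Let $k\ge2$ and $\cX=[k]^{\bN}$, and let $\cH$ consist of all product sets. These are the rules that list the acceptable values of each attribute, and for $k=2$ they are conjunctions. The closure of a set is the product of its projections.

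Among any $k+1$ points, two agree in each coordinate. Choosing such a repeated value in every coordinate gives a point in the closure of any $k$ of them. Hence no $k+1$ points are $(k+1)$-independent.

On the other hand, take points $x_1,\dots,x_M$ such that for each $\sigma:[M]\to[k]$ there is a coordinate in which every $x_i$ has value $\sigma(i)$. If $A_1\cap\dots\cap A_k=\emptyset$, choose $\sigma$ with $x_i\notin A_{\sigma(i)}$ for all $i$. In the corresponding coordinate $\clos(A_c)$ omits the value $c$, so the closures have no common point. The rank is therefore $k$. Agents who can change everything except a fixed finite list of attributes give a blockwise $\Delta$.
\end{example}

\begin{example}[Infinite rank]
If $\cX$ is infinite and $\cH$ contains all finite sets, then every finite set is closed and the rank is infinite.
\end{example}

\subsection{Our characterization}

\begin{theorem}\label{thm:main}
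Let $\cH$ be minimally consistent with Radon rank $k\in\{1,2,\dots,\infty\}$, and let $\Delta$ have $N$ cells for $\cH$. For every $\nu\in(0,\frac12)$ we have $\Phic(\nu)=\rho_k(\nu)$ and
\[
\min\big\{\rho_k(\nu),\sqrt{\nu(1-\nu)}\big\}\ \le\ \Phi(\nu)\ \le\ \min\big\{\rho_k(\nu),2\sqrt{N\nu(1-\nu)}\big\}.
\]
The left inequality is an equality if $\Delta$ is blockwise, and also if $k<\infty$ and $\nu\le1/((k-1)^2+1)$.
\end{theorem}

\begin{proof}
We combine three results proved below. Theorem~\ref{thm:upper} gives $\Phi\le\Phic\le\rho_k$ for finite $k$, and the empty classifier gives it for $k=\infty$. Theorem~\ref{thm:mem} gives $\Phi\le2\sqrt{N\nu(1-\nu)}$, and $\Phi\le\sqrt{\nu(1-\nu)}$ in the blockwise case. The lower bounds are trivial for $k=1$, since the loss is never below $\nu$. For $2\le k<\infty$ they are Theorem~\ref{thm:lower}, and for $k=\infty$ they follow by applying that theorem to every finite $k$.

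Finally, put $u=\sqrt{\nu/(1-\nu)}<1$. The inequality $\rho_k(\nu)\le\sqrt{\nu(1-\nu)}$ reads $ku\le1+(k-1)u^2$, or $(1-u)(1-(k-1)u)\ge0$. This holds exactly when $\nu\le1/((k-1)^2+1)$.
\end{proof}

By Lemma~\ref{lem:helly}, the theorem gives a trichotomy as $\nu\to0$.

\begin{center}
\begin{tabular}{lll}
\hline
Class & Noise floor & Example\\
\hline
Finite Radon number & $\nu$ & convex or monotone concepts\\
Infinite Radon, finite Helly number & $(k+o(1))\nu$, integer $k\ge2$ & conjunctions ($k=2$)\\
Infinite Helly number & $\Theta(\sqrt\nu)$ & all concepts\\
\hline
\end{tabular}
\end{center}

\subsection{Discussion}

Without noise, memorization learns every class in Theorem~\ref{thm:main}, so the ranks are told apart only by noise. The Helly number decides whether the floor is linear in $\nu$ but does not give the slope. Convex sets in $\bR^d$ have Helly number $d+1$ and slope $1$.

Only the lower bounds use minimal consistency. It cannot be relaxed to the \emph{nearly} minimally consistent property of \citet{sharma2025}, which asks for a least concept only when the sample has a negative example. The complements of singletons in $\bN$ have that property and have infinite rank. Yet for $\Delta\equiv\bN$, accepting one uniformly random point of $[M]$ gives expected loss at most $\nu+1/M$.

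\subsection{Comparison with strategic classification}

Agents who game a classifier keep their original labels \citep{hardt2016}. For blockwise $\Delta$ it then matters only whether a cell contains an accepted point. A cell in which label $1$ has probability $p$ costs $p$ if it does not and $1-p$ if it does, and a majority vote in each cell is asymptotically optimal for every class. Improving agents inherit the label of their destination, which is why the choice of the accepted point, and hence the rank, matters here.

\section{Conservative learning at finite rank}\label{sec:upper}

In this section $\cH$ is any class in which no $(k+1)$-independent set has $t$ points, where $t>k\ge1$. Every class of rank $k$ satisfies this for some $t$. Let $J=\binom tk$.

Our learner will accept a point on which all statistically plausible targets agree. By \eqref{eq:bayes}, if a cell has $p>\rho_k$ then the target contains more than a $1-1/k$ fraction of the examples labeled $1$. Any $k$ sets with this property have a common point. To apply Lemma~\ref{lem:helly}, however, we need any $t$ plausible sets to have a common point. We close this gap by checking plausibility on a small family of subsamples, chosen without looking at the labels.

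\subsection{A separation lemma}

The first step builds a point that lies in $t$ closed sets out of points that each lie in only $k$ of them.

\begin{lemma}\label{lem:pattern}
Let $\ell=t^{t-k}$. For every $(x_1,\dots,x_\ell)\in\cX^\ell$ there are $k$-subsets $I_1,\dots,I_\ell$ of $[t]$ such that
\[
\bigcap_{a\in[t]}\clos\{x_s:a\in I_s\}\ne\emptyset .
\]
\end{lemma}

\begin{proof}
First, for any $z_1,\dots,z_t\in\cX$ there are a coloring $\sigma:[t]\to[k+1]$ and a point $z$ with
\begin{equation}\label{eq:color}
z\in\clos\{z_b:\sigma(b)\ne c\}\qquad\text{for all }c\in[k+1].
\end{equation}
If two of the points coincide, give them different colors and let $z$ be that point. Otherwise the $t$ points are not $(k+1)$-independent, so they have subsets $A_1,\dots,A_{k+1}$ with empty intersection whose closures share a point $z$. Choose $\sigma(b)$ with $z_b\notin A_{\sigma(b)}$. Then $A_c\subseteq\{z_b:\sigma(b)\ne c\}$, which gives \eqref{eq:color}.

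We now prove the following by induction on $u=k,\dots,t$. For every tuple $(x_s)$ of length $t^{u-k}$ there is a point $z$ such that, for every $u$-element set $U$, one can assign $k$-subsets $I_s\subseteq U$ with $z\in\clos\{x_s:a\in I_s\}$ for all $a\in U$. The case $u=t$ is the lemma.

For $u=k$ take $z=x_1$ and $I_1=U$. For $u>k$, cut the tuple into $t$ equal blocks and let $z_1,\dots,z_t$ be their points from the inductive hypothesis. Take $z$ and $\sigma$ as in \eqref{eq:color}. Given $U$, pick distinct $a_1,\dots,a_{k+1}\in U$, and on block $b$ use the assignment for the set $U_b=U\setminus\{a_{\sigma(b)}\}$.

Fix $a\in U$ and let $g=\clos\{x_s:a\in I_s\}$. By induction $z_b\in g$ whenever $a\in U_b$. If $a=a_c$, this covers all $b$ with $\sigma(b)\ne c$. If $a$ is none of the $a_c$, it covers all $b$. In both cases \eqref{eq:color} gives $z\in g$.
\end{proof}

For each tuple fix one such sequence $(I_1,\dots,I_\ell)$ and call it the \emph{pattern} of the tuple.

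\begin{lemma}[Separation]\label{lem:sep}
There is a constant $c_t$ such that for every $n\ge1$ and $x_1,\dots,x_n\in\cX$ there is a nonempty family $\cQ\subseteq2^{[n]}$, with $\ln|\cQ|\le c_t\ln^2(2n)$, that has the following property. Whenever closed sets $g_1,\dots,g_t$ have empty intersection, $[n]$ can be partitioned into possibly empty sets $Q_I\in\cQ$, indexed by the $k$-subsets $I\subseteq[t]$, so that
\[
x_i\notin g_I:=\bigcap_{a\in I}g_a\qquad\text{for all }i\in Q_I .
\]
\end{lemma}

\begin{proof}
We repeatedly remove a constant fraction of the indices, describing each removed set by fewer than $\ell$ indices. Let $\alpha=1/(\ell J^\ell)$.

For nonempty $R\subseteq[n]$, fix a most frequent pattern $(I^R_1,\dots,I^R_\ell)$ among the tuples $(x_{i_1},\dots,x_{i_\ell})$ with $(i_1,\dots,i_\ell)\in R^\ell$. For a sequence $v$ of at most $\ell$ elements of $R$, let $d_R(v)$ be the fraction of its extensions in $R^\ell$ that have this pattern. The empty sequence has $d_R\ge J^{-\ell}=\ell\alpha$. For $1\le s\le\ell$ and $v\in R^{s-1}$ put
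\[
W(R,v)=\{i\in R:\ d_R(v,i)>(\ell-s)\alpha\}.
\]
None of these objects depends on $g_1,\dots,g_t$.

We claim that there are $s$ and $v\in R^{s-1}$ such that $|W(R,v)|\ge\alpha|R|$ and $x_i\notin g_{I^R_s}$ for all $i\in W(R,v)$. Grow $v$ from the empty sequence. At step $s$, maintain that $d_R(v)\ge(\ell-s+1)\alpha$ and that $x_{v_j}\in g_{I^R_j}$ for all $j<s$. Since $d_R(v)$ is the average of $d_R(v,i)$ over $i\in R$,
\[
(\ell-s+1)\alpha\le d_R(v)\le\frac{|W(R,v)|}{|R|}+(\ell-s)\alpha ,
\]
so $|W(R,v)|\ge\alpha|R|$. If no $i\in W(R,v)$ has $x_i\in g_{I^R_s}$, the claim holds. Otherwise append such an $i$ to $v$ and continue.

Suppose that all $\ell$ steps append an index. The final $v\in R^\ell$ has $d_R(v)>0$, so its tuple has pattern $(I^R_1,\dots,I^R_\ell)$. For each $a\in[t]$, every $x_{v_s}$ with $a\in I^R_s$ lies in $g_a$. Lemma~\ref{lem:pattern} then gives a point in all of $g_1,\dots,g_t$. This contradiction proves the claim.

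Start with $R=[n]$. Apply the claim, move $W(R,v)$ from $R$ into $Q_{I^R_s}$, and repeat until $R$ is empty. This takes at most $1+\alpha^{-1}\ln n$ rounds, and the resulting partition is determined by the list of sequences $v$. There are at most $(2n)^\ell$ choices for each $v$. Let $\cQ$ consist of $\emptyset$ and all parts of all partitions that arise in this way. Then $|\cQ|\le1+J(2n)^{\ell(1+\alpha^{-1}\ln n)}$.
\end{proof}

\subsection{Sample complexity upper bound}

Algorithm~\ref{alg:agree} calls a set of examples plausible if, on each subsample in $\cQ$, it omits no more positive labels than noise can explain.

\begin{algorithm}[ht]
\caption{Agreement of plausible closures}\label{alg:agree}
\textbf{Input}: Examples $(x_1,y_1),\dots,(x_m,y_m)$, cells $C_1,\dots,C_N$, confidence parameter $\delta$
\begin{algorithmic}[1]
\STATE $h\gets\emptyset$
\FOR{each $j$ such that $T_j=\{i:x_i\in C_j\}$ is nonempty}
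\STATE Let $\cQ_j\subseteq2^{T_j}$ be given by Lemma~\ref{lem:sep}, and set $\lambda_j=\sqrt{\frac12|T_j|\ln(2N|\cQ_j|/\delta)}$.
\STATE Call $P\subseteq T_j$ \emph{plausible} if for all $Q\in\cQ_j$,
\[
(1-2\nu)\sum_{i\in Q\setminus P}y_i\ \le\ \nu\sum_{i\in Q}(1-\nu-y_i)+\lambda_j .
\]
\STATE If the sets $\clos\{x_i:i\in P\}$, over all plausible $P$, have a common point, add one such point to $h$ and call $C_j$ \emph{served}.
\ENDFOR
\end{algorithmic}
\textbf{Output}: $h$
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Delta$ have $N$ cells for $\cH$. There is a constant $c'_t$ such that for all $f^*\in\cH$ and all $\cD$, with probability at least $1-\delta$, Algorithm~\ref{alg:agree} outputs $h\subseteq f^*$ with
\[
\Loss^\nu_{\cD}(h,f^*)\le\rho_k(\nu)+\eps_m,\qquad
\eps_m=c'_t\sqrt{\frac{N\big(\ln^2(2m)+\ln(2N/\delta)\big)}{m}} .
\]
Suppose in addition that $k=1$, that each $\cD(f^*\cap C_j)$ is either $0$ or at least $\beta$, and that $\eps_m<(1-2\nu)\beta$. Then on the same event the loss is exactly $\nu$.
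\end{theorem}

\begin{proof}
We first show that accepted points are safe, and then that unserved cells have few positive labels.

Condition on $x_1,\dots,x_m$, which fixes the families $\cQ_j$. Let
\[
\xi_i=(1-2\nu)y_i\one[x_i\notin f^*]-\nu(1-\nu-y_i).
\]
This equals $(1-\nu)(y_i-\nu)$ if $x_i\notin f^*$ and $\nu(y_i-(1-\nu))$ if $x_i\in f^*$. So the $\xi_i$ are independent, have mean zero, and have ranges of length at most $1$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $\sum_{i\in Q}\xi_i\le\lambda_j$ for all $j$ and $Q\in\cQ_j$. Assume this event. It says that $\{i\in T_j:x_i\in f^*\}$ is plausible in every cell. Hence a point accepted for cell $j$ lies in $f^*\cap\clos(C_j)$. In particular $h\subseteq f^*$, and every agent in a served cell ends at an accepted true positive.

Now let $C_j$ be unserved with $T_j\ne\emptyset$. By Lemma~\ref{lem:helly} there are plausible $P_1,\dots,P_t$, possibly repeated, whose closures have empty intersection. Take the partition $(Q_I)$ of $T_j$ from Lemma~\ref{lem:sep}. Each $i\in Q_I$ is missing from some $P_a$ with $a\in I$, so
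\[
(1-2\nu)\sum_{i\in Q_I}y_i\le\sum_{a\in I}(1-2\nu)\sum_{i\in Q_I\setminus P_a}y_i\le k\nu\sum_{i\in Q_I}(1-\nu-y_i)+k\lambda_j .
\]
Sum over $I$, rearrange, and divide by $1+(k-2)\nu\ge\frac12$ to obtain
\[
\sum_{i\in T_j}(y_i-\rho_k)\le2Jk\lambda_j .
\]
This also holds for empty $T_j$ with $\lambda_j=0$. By Cauchy--Schwarz,
\[
\sum_j\lambda_j\le\sqrt{\tfrac12Nm\big(c_t\ln^2(2m)+\ln(2N/\delta)\big)} .
\]

Let $w_j=\cD(C_j)$ and $p_j=\Pr[y=1\mid x\in C_j]$. For a fixed $U\subseteq[N]$, the variable $(y-\rho_k)\one[x\in\bigcup_{j\in U}C_j]$ has mean $\sum_{j\in U}w_j(p_j-\rho_k)$ and a range of length at most $1$. With probability at least $1-\delta/2$, none of these $2^N$ means exceeds its empirical average by more than $\sqrt{(N\ln2+\ln(2/\delta))/(2m)}$. On both events, for a suitable $c'_t$,
\begin{equation}\label{eq:unserved}
\sum_{j\in U}w_j(p_j-\rho_k)\le\eps_m\qquad\text{for every set $U$ of unserved cells.}
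\end{equation}
A served cell has average noisy loss $\nu\le\rho_k$. In an unserved cell only agents in $f^*$ can be misclassified, because $h\subseteq f^*$, so the average noisy loss there is at most $p_j$. The first claim now follows from \eqref{eq:unserved}.

For $k=1$ we have $w_j(p_j-\rho_1)=(1-2\nu)\cD(f^*\cap C_j)$. Under the additional assumptions, \eqref{eq:unserved} applied to single cells shows that every cell with $\cD(f^*\cap C_j)>0$ is served.
\end{proof}

Thus the classes of Example~\ref{ex:one}, with ball improvements, are learned to \emph{exactly} the Bayes error under every fixed distribution once the sample is large enough. The constant $c'_t$ from this proof is doubly exponential in $t\log t$, and we make no claim of computational efficiency.

\subsection{Sample complexity lower bound}

\begin{proposition}\label{prop:rate}
Fix $\nu$. For compact convex subsets of $\cX=[0,1]^2$ and $\Delta\equiv\cX$, expected loss at most $\nu+\eps$ requires $\Omega(\nu/\eps^2)$ examples as $\eps\to0$.
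\end{proposition}

\begin{proof}
Let $\cD$ be uniform on $M$ points of a circle, and let $M\to\infty$ with $m$ fixed. Compare the target $\emptyset$ with the convex hull of a random subset that contains each point with probability $4\eps/(1-2\nu)$. When the sampled points are distinct, the labels are independent of them and of each other. They have mean $\nu$ in the first case and $\nu+4\eps$ in the second.

In the first case a nonempty $h$ has loss $1-\nu$, so $\Pr[h\ne\emptyset]\le\eps/(1-2\nu)\le\frac14$. In the second, the empty $h$ has loss $\nu+4\eps-o(1)$, so $\Pr[h\ne\emptyset]\ge\frac34-o(1)$. The divergence between the two label distributions is at most $16m\eps^2/(\nu(1-\nu))$, and Pinsker's inequality gives the bound.
\end{proof}

The same example shows why the learner is told $\nu$. As $M\to\infty$, the second case is indistinguishable from the empty target at noise rate $\nu+4\eps$.

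\section{Memorization under noise}\label{sec:mem}

\subsection{Thresholded memorization}

Memorizing every positive label fails under noise. For $f^*=\emptyset$ and $\Delta\equiv\cX$, its loss tends to $1-\nu$. We instead memorize at most one point per cell, and only where positive labels are frequent. By \eqref{eq:bayes}, rejecting a cell costs $p$ and memorizing in it costs $\nu(1-\nu)/p$. These balance at $p=\sqrt{\nu(1-\nu)}$.

Say that a finite partition of $\cX$ has \emph{overlap $K$} if from every set $R$ of parts one can select $R'\subseteq R$ with two properties:
\begin{itemize}
\item for each $x$ in a part from $R$, the set $\Delta(x)$ contains a part from $R'$;
\item for each $x\in\cX$, the set $\Delta(x)\cup\{x\}$ meets at most $K$ parts from $R'$.
\end{itemize}
Taking $R'=R$ shows that $N$ cells have overlap $N$, and overlap $1$ if $\Delta$ is blockwise.

\begin{theorem}\label{thm:mem}
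Let $\cH$ be any class. If some finite partition has overlap $K$, then $\Phi(\nu)\le2\sqrt{K\nu(1-\nu)}$. If $\Delta$ is blockwise, then $\Phi(\nu)\le\sqrt{\nu(1-\nu)}$.
\end{theorem}

\begin{proof}
Let the parts be $C_1,\dots,C_N$, with $w_j$ and $p_j$ as before. Put $\theta=\sqrt{K\nu(1-\nu)}$ and fix $\gamma>0$. Call a part \emph{rich} if it holds at least $\sqrt m$ examples and at least a $\theta+\gamma$ fraction of them are labeled $1$. Select $R'$ from the set $R$ of rich parts. In each selected part, accept the first example labeled $1$, and accept nothing else.

By Hoeffding's inequality, the following holds with probability tending to $1$ as $m\to\infty$, uniformly in $f^*$ and $\cD$. Every rich part has $p_j\ge\theta$, and every other part has $p_j\le\theta+2\gamma$ or $w_j\le\gamma/N$. This event and the selection depend only on the part and the label of each example. Condition on these data. The point accepted in $C_j$ is then distributed as $x$ given $x\in C_j$ and $y=1$. By \eqref{eq:bayes}, its probability $\phi_j$ of being negative satisfies
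\[
\nu+(1-2\nu)\phi_j=\nu(1-\nu)/p_j\le\theta/K .
\]

An agent in a rich part can reach between $1$ and $K$ accepted points, and is misclassified only if one of them is negative. Its expected noisy loss is at most $\theta$. An agent in any other part $C_j$ is misclassified only if it is positive or if one of at most $K$ accepted points is negative. The expected noisy loss averaged over $C_j$ is therefore at most $p_j+\theta$. In the blockwise case no accepted point can be reached from $C_j$, and this improves to $p_j$.

The expected loss is thus at most $2\theta+3\gamma+o(1)$, and at most $\theta+3\gamma+o(1)$ with $K=1$ in the blockwise case. Let $\gamma\to0$.
\end{proof}

\subsection{Lower bounds}

We use the following weighted Erd\H{o}s--Ko--Rado theorem.

\begin{theorem}[\citealp{frankl2003}]\label{thm:ft}
Let $k\ge2$, let $S$ be finite, and let $\cF\subseteq2^S$ be such that any $k$ members, not necessarily distinct, have a common element. If $A$ contains each element of $S$ independently with probability $s\le1-1/k$, then $\Pr[A\in\cF]\le s$.
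\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\cH$ be minimally consistent with Radon rank at least $k$, where $2\le k<\infty$. For every improvement function $\Delta$,
\[
\Phi(\nu)\ge\min\big\{\rho_k(\nu),\sqrt{\nu(1-\nu)}\big\}\qquad\text{and}\qquad\Phic(\nu)\ge\rho_k(\nu).
\]
\end{theorem}

\begin{proof}
The target will be the closure of a random subset of an independent set. We show that no point of $\cX$ is then safer than a single example labeled $1$.

Fix a learner and a sample size $m$. Take a $k$-independent set of size $M+1$ and delete a point to get $S$. The deleted point is not in $\clos(S)$, so some concept contains $S$. By minimal consistency, $\clos(P)\in\cH$ for every nonempty $P\subseteq S$. By $2$-independence, $\clos(P)\cap S=P$.

Choose $p\in(\nu,\rho_k]$, and let $q$ and $\phi$ correspond to $p$ as in \eqref{eq:bayes}, so that $\phi\ge1/k$. Let $\cD$ be uniform on $S$, let $P$ contain each point of $S$ independently with probability $q$, and let $f^*=\clos(P)$. Below, $o(1)$ refers to $M\to\infty$. The event $P=\emptyset$ and the event that a point is sampled twice both have probability $o(1)$. So it suffices to bound the loss averaged over $P$, given a sample of distinct points.

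Condition on such a sample and on the learner's coins, which fixes $h$. The events $x\in P$ remain independent. Their probabilities are $1-\phi$ for examples labeled $1$, $q$ for unseen points, and less than $q$ for examples labeled $0$. All are at most $1-\phi\le1-1/k$.

For $z\in\cX$ let $\cF_z=\{A\subseteq S:z\in\clos(A)\}$. This family is closed under supersets, so raising all the probabilities to $1-\phi$ can only increase $\Pr[P\in\cF_z]$. By $k$-independence, any $k$ members of $\cF_z$ have a common element. Theorem~\ref{thm:ft} gives
\begin{equation}\label{eq:unsafe}
\Pr[z\notin f^*\mid\text{sample}]\ge\phi\qquad\text{for every }z\in\cX .
\end{equation}

Consider an unseen agent $x\in S$. If $\Delta_h(x)$ contains an accepted point, then $x$ is misclassified with probability at least $\phi$ by \eqref{eq:unsafe}. Otherwise $x$ stays in place and is rejected, which is an error with probability $q$. Unseen agents have mass $1-o(1)$, so by \eqref{eq:bayes} the expected noisy loss is at least
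\[
\nu+(1-2\nu)\min\{q,\phi\}-o(1)=\min\Big\{p,\frac{\nu(1-\nu)}p\Big\}-o(1).
\]
Taking $p=\min\{\rho_k,\sqrt{\nu(1-\nu)}\}$ proves the first bound.

For the second take $p=\rho_k$, and suppose that the learner has $h\subseteq f^*$ with probability at least $1-\delta$. By \eqref{eq:unsafe}, a nonempty $h$ contains a negative point with conditional probability at least $1/k$. Hence $\Pr[h\ne\emptyset]\le k\delta+o(1)$. The empty classifier has conditional expected loss $p-o(1)$, so the expected loss is at least $(1-k\delta)\rho_k-o(1)$. Let $\delta\to0$.
\end{proof}

\section{Arbitrary concepts with ball improvement sets}\label{sec:ball}

We return to the setting in which \citet{sharma2025} analyze memorization. The rank is infinite and improvement sets overlap, so Theorem~\ref{thm:main} leaves a gap that grows with the number of cells. We close it up to an absolute constant. The \emph{kissing number} $\tau_d$ is the largest number of unit vectors in $\bR^d$ at pairwise distance at least $1$. It satisfies $\tau_d\ge2$ and $\tau_d=2^{\Theta(d)}$ \citep{conway1999}.

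\begin{theorem}\label{thm:ball}
Let $\cH$ consist of all Borel subsets of $\cX=[0,1]^d$, and let $\Delta(x)=\{x'\in\cX:\|x'-x\|_2\le r\}$ with $0<r\le\frac12$. Then
\[
\tfrac1{36}\min\{1,\sqrt{\tau_d\nu}\}\ \le\ \Phi(\nu)\ \le\ 3\min\{1,\sqrt{\tau_d\nu}\}.
\]
\end{theorem}

\begin{proof}
For the upper bound, partition $\cX$ into finitely many parts of diameter at most $\eta<r/2$, and fix a representative in each. From a set $R$ of parts, select a maximal subset $R'$ whose representatives are more than $r-2\eta$ apart. By maximality, for each $x$ in a part from $R$, the set $\Delta(x)$ contains a selected part.

The selected parts that meet any given $\Delta(x)$ have representatives within distance $r+\eta$ of $x$. If $\eta$ is small enough, there are at most $\tau_d+1$ of them. Otherwise, letting $\eta\to0$, compactness would give $\tau_d+2$ points in a closed ball of radius $r$ at pairwise distance at least $r$. At least $\tau_d+1$ of these differ from the center, and their directions from it make pairwise angles of at least $60^\circ$, which is impossible. Theorem~\ref{thm:mem} now gives $\Phi\le2\sqrt{(\tau_d+1)\nu}\le3\sqrt{\tau_d\nu}$, and trivially $\Phi\le1$.

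For the lower bound, take $\tau_d$ unit vectors at pairwise distance at least $1$. Some open halfspace through the origin contains $L\ge\tau_d/2$ of them. Moving the origin slightly along its inner normal brings these $L$ points within distance less than $1$. After scaling and translating, we get $L$ points that are more than $r$ apart and are at distance less than $r$ from the center $o$ of the cube. Replace each by a tiny \emph{cluster} of $M$ points, preserving these strict inequalities.

Let $\cD$ put mass $\frac12$ on $o$ and spread the rest uniformly over the clusters. Let $f^*$ contain each cluster point independently with probability $q=\min\{\frac12,\sqrt{L\nu}\}$, and nothing else. Since $\nu\le q\le\frac12$, we have $p\le2q$ and
\[
\phi=\frac{\nu(1-q)}p\ge\frac\nu{4q}\ge\frac q{4L}.
\]
As before, let $M\to\infty$ and condition on the learner's coins and on a sample with no repeated cluster point. The cluster points are then independently negative, each with probability at least $\phi$.

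\begin{itemize}
\item \textbf{Case 1:} $h$ meets at least $L/2$ clusters. If $o\in h$, then $o$ is misclassified. Otherwise $o$ can move to any accepted cluster point, and is misclassified with probability at least $1-(1-\phi)^{L/2}\ge1-e^{-q/8}\ge q/9$.

\item \textbf{Case 2:} $h$ misses more than $L/2$ clusters. An unseen agent in such a cluster can reach no accepted true positive. It either moves to a negative point or stays rejected, so it is misclassified with probability at least $q$. These agents have mass at least $\frac14-o(1)$.
\end{itemize}

In both cases the expected mass of misclassified agents is at least $q/18-o(1)$. Therefore
\[
\Phi(\nu)\ge\nu+(1-2\nu)\frac q{18}\ge\frac q{18}\ge\frac1{36}\min\{1,\sqrt{\tau_d\nu}\}.\qedhere
\]
\end{proof}

\section{Conclusion}

With clean labels and finitely many cells, improvement makes the structure of the concept class irrelevant to learnability. Label noise makes it relevant again, and for minimally consistent classes the Radon rank measures exactly how much. Conservative classifiers remain optimal at every noise rate for ranks $1$ and $2$, and at small noise rates for every finite rank. At infinite rank they have the worst possible floor, and the learner must risk false positives.

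Three questions remain open. We do not know the exact unrestricted floor when improvement sets overlap and $\nu>1/((k-1)^2+1)$. We do not know whether the constant in Theorem~\ref{thm:upper} can be made polynomial in $t$. Finally, for classes that are not minimally consistent the rank gives only an upper bound, and a characterization would have to account for points that are safe merely with high probability.

\begin{thebibliography}{99}

\bibitem[Angluin and Laird(1988)]{angluin1988}
D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2:343--370, 1988.

\bibitem[Ashkezari and Ben-David(2026)]{ashkezari2026}
S.~Ashkezari and S.~Ben-David. Online learning with improving agents: multiclass, budgeted agents and bandit learners. arXiv:2602.17103, 2026.

\bibitem[Attias et~al.(2025)]{attias2025}
I.~Attias, A.~Blum, K.~Naggita, D.~Saless, D.~Sharma, and M.~Walter. PAC learning with improvements. arXiv:2503.03184, 2025.

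\bibitem[Baker and Pixley(1975)]{baker1975}
K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143:165--174, 1975.

\bibitem[Braverman et~al.(2021)]{braverman2021}
M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena. Near optimal distributed learning of halfspaces for two parties. In \emph{COLT}, 2021.

\bibitem[Clarkson et~al.(1996)]{clarkson1996}
K.~L. Clarkson, D.~Eppstein, G.~L. Miller, C.~Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. \emph{International Journal of Computational Geometry and Applications}, 6:357--377, 1996.

\bibitem[Conway and Sloane(1999)]{conway1999}
J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.

\bibitem[Cover and Hart(1967)]{cover1967}
T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13:21--27, 1967.

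\bibitem[Frankl and Tokushige(2003)]{frankl2003}
P.~Frankl and N.~Tokushige. Weighted multiply intersecting families. \emph{Studia Scientiarum Mathematicarum Hungarica}, 40:287--291, 2003.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.

\bibitem[Holmsen and Lee(2021)]{holmsen2021}
A.~F. Holmsen and D.-G. Lee. Radon numbers and the fractional Helly theorem. \emph{Israel Journal of Mathematics}, 2021. arXiv:1903.01068.

\bibitem[Jamison(1981)]{jamison1981}
R.~E. Jamison. Partition numbers for trees and ordered sets. \emph{Pacific Journal of Mathematics}, 96:115--140, 1981.

\bibitem[Kamp et~al.(2017)]{kamp2017}
M.~Kamp, M.~Boley, O.~Missura, and T.~G\"artner. Effective parallelisation for machine learning. In \emph{NeurIPS}, 2017.

\bibitem[Levi(1951)]{levi1951}
F.~W. Levi. On Helly's theorem and the axioms of convexity. \emph{Journal of the Indian Mathematical Society}, 15:65--76, 1951.

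\bibitem[Moran and Yehudayoff(2019)]{moran2019}
S.~Moran and A.~Yehudayoff. On weak $\eps$-nets and the Radon number. In \emph{SoCG}, 2019. arXiv:1707.05381.

\bibitem[Natarajan(1991)]{natarajan1991}
B.~K. Natarajan. \emph{Machine Learning: A Theoretical Approach}. Morgan Kaufmann, 1991.

\bibitem[Sharma and Sun(2025)]{sharma2025}
D.~Sharma and A.~Sun. Conservative classifiers do consistently well with improving agents: characterizing statistical and online learning. arXiv:2506.05252, 2025.

\bibitem[Shrivastava et~al.(2026)]{shrivastava2026}
S.~Shrivastava, M.~Akshintala, B.~V.~V. Reddy, N.~Manwani, S.~Gujar, and G.~Ghalme. Linear strategic classification with endogenous improvements. arXiv:2606.01198, 2026.

\bibitem[Yannakakis(1991)]{yannakakis1991}
M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43:441--466, 1991.

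\end{thebibliography}

\appendix
\section{Additional related work}\label{a:related}

\begin{itemize}
\item \textbf{Learning with improvements.} \citet{attias2025} observed that one clean positive example suffices when $\Delta\equiv\cX$. Both they and \citet{sharma2025} learn halfspaces by publishing a positive agreement region. Algorithm~\ref{alg:agree} keeps this principle and supplies a notion of plausibility that works without finite VC-dimension. \citet{ashkezari2026} characterize realizable online learning with improvements. \citet{shrivastava2026} prove PAC guarantees for linear classifiers given an oracle for labels after improvement.

\item \textbf{Abstract convexity.} A bounded Radon number yields weak $\eps$-nets, as shown by \citet{moran2019} for separable convexity spaces and by \citet{holmsen2021} in general. Those results concern rank $1$. The recursion in Lemma~\ref{lem:pattern} is modeled on the iteration of Radon partitions by \citet{jamison1981} and on the induction for near-unanimity operations by \citet{baker1975}. Using a partition pattern to rule out a colorful choice of points, as in Lemma~\ref{lem:sep}, follows the colorful Helly argument of \citet{holmsen2021}. Iterated Radon points have also been used to find center points \citep{clarkson1996} and to aggregate unreliable hypotheses \citep{kamp2017}.

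\item \textbf{Separating families.} Removing a constant fraction of the ground set in each round, using a short description, is the idea of the clique versus independent set protocol of \citet{yannakakis1991}. For convex sets in $\bR^d$, \citet{braverman2021} develop containers for halfspaces and use them to decide whether two convex hulls are disjoint. Lemma~\ref{lem:sep} assumes no halfspaces and applies at every finite rank.
\end{itemize}

\end{document}
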